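\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}

\title[Confounding by $k$ unmeasured groups]{Confounding intervals from the \\ number of unmeasured groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Simpson's paradox, Sensitivity analysis, Quantization, Log-concavity}

\begin{document}

\begin{abstract}
A regression slope can change sign when a population is divided into groups. If the groups are unmeasured, the possible change is usually bounded by guessing how strongly they are associated with the exposure $x$ and the outcome $y$. We ask what can be concluded from their number alone. When $(x,y)$ has a log-concave density, adjustment for $k$ groups moves the slope by at most $\frac12(k-\frac1k)\frac{\sigma_y}{\sigma_x}(1-\rho_{xy}^2)^{1/2}$. Hence $k$ groups cannot explain away a correlation stronger than $(k^2-1)/(k^2+1)$. Both statements are sharp for every $k$. They follow from a sharp inequality between variance and quantization error, which holds whenever the density raised to the power $-2/3$ is convex. We also give the sharp intervals for normal and for unimodal populations. Without any shape assumption, we find the exact linear rate at which the interval grows with $k$, and we characterize the slopes for which a model of $k$ parallel regression lines can be correct.
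\end{abstract}

\maketitle

\section{Introduction}\label{int}

An association can be explained away only by a sufficiently strong confounder \citep{Corn}. In regression, strength is measured with coefficients of determination, and bounds on these coefficients yield an interval for the adjusted slope \citep{KOA}. Such bounds are hard to defend for a variable that nobody has measured. It is often easier to say how many values the variable takes, as with a genotype, a diagnosis, or a laboratory batch. In this paper we show that this count, combined with the shape of the observed distribution, already determines a confounding interval.

Let $(x,y)$ be a random pair with finite positive standard deviations $\sigma_x,\sigma_y$ and correlation $\rho_{xy}\in(-1,1)$. For $k\ge2$, a \emph{$k$-grouping} is a random variable $w$ with at most $k$ values. It may depend on $(x,y)$ in any way. We consider the least-squares fit of
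\begin{equation}\label{model}
y=\gamma_w+\beta_{x|w}x+\varepsilon ,
\end{equation}
which has one intercept for each group. For variables $z$ and $z'$ write
\[
\hat z=\E[z\mid w],\qquad C_w(z,z')=\E(z-\hat z)(z'-\hat z'),\qquad V_w(z)=C_w(z,z).
\]
The three confounding parameters of \citet{KOA} are $R^2_{wx}=\sigma^2_{\hat x}/\sigma^2_x$, $R^2_{wy}=\sigma^2_{\hat y}/\sigma^2_y$, and the correlation $\rho_{\hat x\hat y}$. In their terms
\begin{equation}\label{slope}
\beta_{x|w}=\frac{C_w(x,y)}{V_w(x)}
=\frac{\sigma_y}{\sigma_x}\,\frac{\rho_{xy}-R_{wx}R_{wy}\rho_{\hat x\hat y}}{1-R_{wx}^2},
\end{equation}
where the triple product is zero if $\hat x$ or $\hat y$ is constant. The unadjusted slope and a natural scale for its bias are
\[
\beta_x=\frac{\sigma_y}{\sigma_x}\rho_{xy}
\qquad\textrm{and}\qquad
s=\frac{\sigma_y}{\sigma_x}\sqrt{1-\rho_{xy}^2}.
\]

\begin{proposition}\label{main}
If $(x,y)$ has a log-concave density, then every $k$-grouping satisfies
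\begin{equation}\label{mainbound}
|\beta_{x|w}-\beta_x|\le\frac s2\Big(k-\frac1k\Big).
\end{equation}
For all $k,\sigma_x,\sigma_y,\rho_{xy}$, each endpoint is attained by a uniform distribution on a parallelogram, with a grouping for which $\E[\varepsilon\mid x,w]=0$. Consequently $k$ groups can remove or reverse the slope in some log-concave population with correlation $\rho_{xy}$ if and only if
\begin{equation}\label{threshold}
|\rho_{xy}|\le\frac{k^2-1}{k^2+1}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{ap:2}. The hypothesis concerns only the observed distribution. The groups may have any sizes and shapes. The familiar picture of Simpson's paradox shows separated clusters, and Proposition~\ref{main} says how much of the paradox survives when the scatterplot is a single log-concave cloud. Two groups cannot reverse a correlation above $3/5$, and three cannot reverse one above $4/5$.

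Sensitivity analyses for regression include those of \citet{Frank}, \citet{HHH}, \citet{CH}, \citet{FZ}, and \citet{KH}. Each needs a restriction on the strength of the confounder. The number of levels appears in the Cornfield conditions of \citet{DV} for binary $x$ and $y$, again together with measures of strength. Closest in aim is the work of \citet{JZ}, who use the number of latent types as a sensitivity parameter. Their treatment is binary, and they assume outcome distributions within types, such as normal ones, that make a finite mixture identifiable. Here the exposure is continuous and nothing is assumed within groups. Choosing $w$ to maximize the covariance of $\hat x$ and $\hat y$, with no limit on $k$, is the disclosure problem of \citet{RS}.

Section~\ref{meth} gives the inequality behind Proposition~\ref{main}, the sharp intervals for other families, and two results that need no shape assumption. Section~\ref{app} revisits the case study of \citet{KOA}. Section~\ref{disc} treats measured covariates, finite samples, and limitations. Proofs are in the appendices.

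\section{Methods}\label{meth}

We begin with one variable. Let $d(t,S)$ be the distance from $t$ to a set $S\subset\mathbb R$. The \emph{quantization error} of a variable $z$ with finite variance is
\[
D_k(z)=\min_{|S|\le k}\E\,d(z,S)^2 .
\]
The minimum exists \citep[Theorem 4.12]{GL}. Taking $S$ to be the set of group means shows that $V_w(z)\ge D_k(z)$ for every $k$-grouping. Equality holds when $w$ records the point nearest to $z$ in an optimal set.

A negative power of a density is understood to be $+\infty$ where the density vanishes. Every negative power of a log-concave density is convex. The next proposition is proven in Appendix~\ref{ap:1}.

\begin{proposition}\label{quant}
Let $z$ have density $f$ and finite variance $\sigma^2$, and let $k\ge2$.
\begin{enumerate}
\item[(a)] If $f^{-2/3}$ is convex, then $D_k(z)\ge\sigma^2/k^2$. Equality holds if and only if $f^{-2/3}$ is affine on the interior of the support. For every $k$ and every $\alpha>2/3$, the inequality fails for some $f$ with $f^{-\alpha}$ convex.
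\item[(b)] If $f$ is symmetric and unimodal, then $D_k(z)\ge\sigma^2/k^2$.
\item[(c)] If $f$ is unimodal, then $D_k(z)\ge\sigma^2/(2k-1)^2$, and the constant is best possible.
\end{enumerate}
\end{proposition}

For log-concave $f$, a bound $D_k(z)\ge c\sigma^2/k^2$ follows from Shannon's lower bound and an entropy estimate \citep{MK}. With the optimal estimate of \citet{MNR} that route gives $c=e/(2\pi)\approx0.43$. Part (a) gives the sharp value $c=1$ on a larger class. For a standard normal variable we write $\delta_k$ for the quantization error. These classical constants were computed by \citet{Cox} and \citet{Max}, and $\delta_2=1-2/\pi$.

Proposition~\ref{quant} should be applied to every linear combination of $x$ and $y$. We attach a constant $K$ to each of four families of distributions.
\begin{center}
\medskip
\begin{tabular}{lll}
(N)& $(x,y)$ is normal & $K=\delta_k^{-1/2}$\\
(C)& $(x,y)$ has a density $f$ with $f^{-2/5}$ convex & $K=k$\\
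(S)& nonzero combinations have symmetric unimodal densities & $K=k$\\
(U)& nonzero combinations have unimodal densities & $K=2k-1$
\end{tabular}
\medskip
\end{center}
Family (C) contains the log-concave distributions and the bivariate $t$ distributions with finite variance.

\begin{proposition}\label{feasible}
Let $(x,y)$ belong to one of these families, and put $\theta=1-K^{-2}$. Every $k$-grouping satisfies
\begin{subequations}\label{constraint}
\begin{gather}
R^2_{wx}\le\theta,\qquad R^2_{wy}\le\theta,\\
\big|R_{wx}R_{wy}\rho_{\hat x\hat y}-\theta\rho_{xy}\big|\le\sqrt{\theta-R^2_{wx}}\sqrt{\theta-R^2_{wy}},
\end{gather}
\end{subequations}
and
\begin{equation}\label{interval}
|\beta_{x|w}-\beta_x|\le\frac s2\Big(K-\frac1K\Big).
\end{equation}
Conversely, given $\sigma_x,\sigma_y,\rho_{xy}$, every slope allowed by \eqref{interval} occurs within the family, except possibly the endpoints in case \textup{(U)}. If upper bounds on $R^2_{wx}$ and $R^2_{wy}$ are also imposed, then in cases \textup{(N)}, \textup{(C)} and \textup{(S)} the slopes that occur are exactly the values of \eqref{slope} on the tuples satisfying those bounds and \eqref{constraint}.
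\end{proposition}

A proof is given in Appendix~\ref{ap:2}. With $\theta=1$, condition \eqref{constraint} is the feasibility condition of \citet[Proposition 2.1]{KOA}, which by itself leaves the slope unbounded. A normal distribution is determined by its first two moments, so in case (N) formula \eqref{interval} is the exact confounding interval of the observed population. In particular, a binary confounder can explain away a normal correlation if and only if $|\rho_{xy}|\le1/(\pi-1)$. Table~\ref{tab} lists further values.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{$\frac12(K-1/K)$}&\multicolumn{3}{c}{$(K^2-1)/(K^2+1)$}\\
$k$&(N)&(C), (S)&(U)&(N)&(C), (S)&(U)\\\hline
2&0.53&0.75&1.33&0.467&0.600&0.800\\
3&0.93&1.33&2.40&0.680&0.800&0.923\\
4&1.29&1.88&3.43&0.790&0.882&0.960\\
5&1.63&2.40&4.44&0.852&0.923&0.976
\end{tabular}
\medskip
\caption{The half-width of the confounding interval in units of $s$ (left), and the correlation above which $k$ groups cannot remove the slope (right).}
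\label{tab}
\end{table}

We now drop the shape assumptions and fix the distribution of $(x,y)$. Let $l_k$ and $u_k$ be the infimum and supremum of $\beta_{x|w}$ over all $k$-groupings.

\begin{proposition}\label{asymp}
Suppose that $x$ has a density $f$ and a finite absolute moment of some order greater than two. Then
\[
\lim_{k\to\infty}\frac{u_k}{k}=-\lim_{k\to\infty}\frac{l_k}{k}
=\frac{\sqrt{3\,\E\Var(y\mid x)}}{\big(\int f^{1/3}\big)^{3/2}} .
\]
\end{proposition}

The proof, in Appendix~\ref{ap:3}, requires nothing of $y$ beyond finite variance. Linear growth in $k$ is therefore general, and the rate depends only on the density of the exposure and the unexplained variance of the outcome.

So far \eqref{model} has been a least-squares fit. For causal interpretation one may want it to be the true conditional mean. Call $w$ \emph{exact with slope $b$} if $\E[y\mid x,w]=\gamma_w+bx$ for some intercepts $\gamma_w$. This stronger requirement can be decided for every population and every $k$. Let $Q_x$ be the conditional quantile function of $y$ given $x$, and for $0<p<1$ let
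\[
G_x(p)=\frac1p\int_{1-p}^1Q_x(t)\,dt-\frac1{1-p}\int_0^{1-p}Q_x(t)\,dt .
\]
This is the gap between the mean of the top fraction $p$ of outcomes at $x$ and the mean of the rest. Given $b$, put $\mu=\E[y\mid x]-bx$. Call a bounded interval $(\gamma,\gamma')$ \emph{bridgeable} if
\begin{equation}\label{bridge}
\gamma'-\gamma\le G_x\Big(\frac{\mu-\gamma}{\gamma'-\gamma}\Big)
\quad\textrm{almost surely on }\{\gamma<\mu<\gamma'\}.
\end{equation}

\begin{proposition}\label{exact}
An exact $k$-grouping with slope $b$ exists if and only if there are numbers $\gamma_1\le\dots\le\gamma_k$ such that $\gamma_1\le\mu\le\gamma_k$ almost surely and each $(\gamma_j,\gamma_{j+1})$ is bridgeable.

In particular, suppose that $y=\beta_0+\beta_xx+e$ with $e$ independent of $x$, and that the support of $x$ is an interval of length $L\le\infty$. Then $G=G_x$ does not depend on $x$, and the slopes of exact $k$-groupings are precisely those with
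\begin{equation}\label{exactinterval}
|b-\beta_x|\le\frac{(k-1)\Delta}{L},\qquad\textrm{where}\quad\Delta=\inf_{0<p<1}G(p).
\end{equation}
For normal $e$ we have $\Delta=\sqrt{8/\pi}\,\sigma_e$.
\end{proposition}

The proof is in Appendix~\ref{ap:4}.

\section{Application}\label{app}

\citet{KOA} illustrate their method with a study of prenatal PBDE exposure $x$ and childhood IQ $y$ \citep{Esk}. They record $\sigma_y/\sigma_x=42.94$ and $\rho_{xy}=-0.11$. These rounded values give $\beta_x=-4.72$ and $s=42.68$. We treat them as population values. The shape assumptions below are illustrative and have not been checked against the raw data.

Suppose that the confounder is binary, say whether the mother eats fish. With no assumption about its strength, \eqref{interval} gives $\beta_{x|w}\in[-36.7,27.3]$ for a log-concave population and $\beta_{x|w}\in[-27.3,17.8]$ for a normal one. For comparison, \citet{KOA} assume $0.1\le R^2_{wx}\le0.5$ and $R^2_{wy}\le0.2$ and obtain $[-36.60,17.71]$. In the normal case the count alone thus gives a shorter interval than those bounds do. If both kinds of information are used, the lower endpoint is $-27.3$, and it is attained at $R^2_{wx}=0.47$ and $R^2_{wy}=0.11$.

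Suppose instead that the errors are normal and independent of $x$, that $x$ ranges over an interval of length $6\sigma_x$, and that the two groups have parallel regression lines. Then \eqref{exactinterval} gives $[-16.1,6.6]$. All of these intervals contain zero, since the correlation is weak. A correlation of $0.9$ would be different. Explaining it away takes at least three groups in family (U), five in family (C), and seven in family (N), because $\delta_6>1/19>\delta_7$.

\section{Discussion}\label{disc}

We have used the shape of the observed distribution to turn a number of groups into a bound on bias. The following extensions use only the proof in Appendix~\ref{ap:2}, whose upper bounds depend on the single fact that the residual covariance matrix lies between $K^{-2}\Sigma$ and the total covariance matrix $\Sigma$.

\subsection{Necessary conditions}
\citet{KD} showed that a reversal requires $R_{wx}R_{wy}\ge|\rho_{xy}|$. Applying Proposition~\ref{quant} to $x$ and $y$ separately would turn this into the threshold $1-1/k^2$, which is $3/4$ for two groups. The sharp value $3/5$ needs the joint constraint \eqref{constraint}. Condition \eqref{threshold} can be written
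\[
\log k\ge\tfrac12\log\frac{1+|\rho_{xy}|}{1-|\rho_{xy}|}.
\]
The right side is Fisher's transformation of $|\rho_{xy}|$. For normal pairs it is also Wyner's common information \citep{XLC}, which concerns the stronger requirement of conditional independence.

\subsection{Several binary confounders}
Adjustment for $p$ binary variables, with or without interactions among them, removes no more variance than adjustment for their $2^p$ cells. So \eqref{mainbound} holds with $k=2^p$. It is sharp even without interactions, because the group means in our extremal example are affine in the binary digits of the group label.

\subsection{Measured covariates}
Suppose that $(x,y)$ and a vector $m$ of measured covariates have a joint log-concave density. Then $\sigma_z^2/k^2\le V_w(z)\le\sigma_z^2$ for every $z=ax+by-c^tm$. Minimizing each term over $c$ gives the same comparison between the residual covariance matrices of $(x,y)$ after linear adjustment for $m$, with and without $w$. Thus \eqref{mainbound} applies to a slope already adjusted for $m$, with $s$ computed from the residuals.

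\subsection{Categorical outcomes}
Propositions~\ref{asymp} and~\ref{exact} allow a discrete outcome. There is also a bound for each $k$ that assumes only $D_k(x)\ge\sigma_x^2/K^2$. In the notation of Appendix~\ref{ap:2}, the relation $W(I-W)\succeq0$ gives $c^2\le a(1-a)$, and $a\ge K^{-2}$. Hence $|\beta_{x|w}-\beta_x|\le s\sqrt{K^2-1}$.

\subsection{Finite samples}
By the triangle inequality $\sqrt{D_k}$ is $1$-Lipschitz in the quadratic Wasserstein distance. The empirical distribution of $n$ independent observations converges almost surely in that distance. The sample therefore satisfies $D_k(z)\ge\sigma_z^2/(K+o(1))^2$, uniformly over linear combinations $z$. So the sample version of \eqref{interval} holds up to $o(1)$ for all $k^n$ labelings of the individuals at once.

\subsection{Limitations}
Outside the normal family, \eqref{interval} is sharp for the family and may be conservative for a particular member. For a general population we have found $l_k$ and $u_k$ only to first order. If lower bounds on the coefficients of determination or bounds on $\rho_{\hat x\hat y}$ are imposed, then \eqref{constraint} remains valid, but we do not claim that the resulting interval is sharp. Our extremal groups do not all cover the same range of exposures, and an overlap assumption could shorten the intervals. Finally, $k$ must count the levels of the whole confounding set. Adjustment for a coarsened continuous confounder leaves residual bias \citep{Coch}.

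\appendix

\section{Proof of Proposition~\ref{quant}}\label{ap:1}

\subsection*{Part (a)}
The interior $J$ of the support is an interval, on which $f$ is positive and continuous. For $a<b$ in $J$ define
\[
p=\int_a^bf,\qquad m=\frac1p\int_a^btf(t)\,dt,\qquad c=\int_a^b(t-m)^2f(t)\,dt,
\]
and put $h(a,b)=c^{1/3}$. We will show that $h$ is subadditive over adjacent intervals.

We first claim that
\begin{equation}\label{third}
3c\le p\,(m-a)(b-m),
\end{equation}
with equality exactly when $f^{-2/3}$ is affine on $[a,b]$. We use the classical comparison of two densities that cross twice. After rescaling, assume $[a,b]=[0,1]$ and $p=1$. Let
\[
g(t)=\frac{m(1-m)}2\,\big\{m^2(1-t)+(1-m)^2t\big\}^{-3/2}.
\]
If $m=1/2$ then $g=1$. Otherwise substitute $r^2$ for the expression in braces. In both cases one finds
\[
\int_0^1g=1,\qquad\int_0^1t\,g(t)\,dt=m,\qquad\int_0^1t(1-t)\,g(t)\,dt=\tfrac23m(1-m).
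\]
So $g$ is a density with mean $m$ and variance $m(1-m)/3$. Since $g^{-2/3}$ is affine and $f^{-2/3}$ is convex, the nonempty set $\{f\ge g\}$ is an interval $[t_1,t_2]$. As $f$ and $g$ have equal mass and mean,
\[
c-\frac{m(1-m)}3=\int_0^1(t-t_1)(t-t_2)\big(f(t)-g(t)\big)\,dt\le0 .
\]
Equality forces $f=g$. If $f^{-2/3}$ is concave instead, then $\{f\le g\}$ is an interval and the same argument gives the reverse inequality, again strict unless $f=g$. This proves the claim. It also shows that \eqref{third} is strictly reversed when $f^{-2/3}$ is strictly concave.

Next we differentiate. We have
\[
\partial_bc=f(b)(b-m)^2,\qquad\partial_ac=-f(a)(m-a)^2,\qquad\partial_am=\frac{f(a)(m-a)}p .
\]
Hence $\partial_bh=\frac13c^{-2/3}f(b)(b-m)^2$, and
\[
H(a,b):=\partial_a\partial_bh
=\frac{2f(a)f(b)(m-a)(b-m)}{9\,p\,c^{5/3}}\,\big\{p(m-a)(b-m)-3c\big\}.
\]
The function $H$ is continuous, and it is nonnegative by \eqref{third}. Because $h(t,b')\to0$ as $b'\downarrow t$, integration gives, for $a<t<b$,
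\begin{equation}\label{subadd}
h(a,t)+h(t,b)-h(a,b)=\int_t^b\!\!\int_a^tH(a',b')\,da'\,db'\ge0 .
\end{equation}
The variance is finite, so $h$ and \eqref{subadd} extend by limits to the endpoints of $J$, which may be infinite. Note that $h(J)^3=\sigma^2$.

Let $S$ be an optimal set. Its nearest-point cells cut $J$ into intervals $J_1,\dots,J_j$ with $j\le k$. The power mean inequality and \eqref{subadd} give
\[
D_k(z)\ge\sum_{i}h(J_i)^3\ge\frac1{j^2}\Big(\sum_ih(J_i)\Big)^3\ge\frac{h(J)^3}{j^2}\ge\frac{\sigma^2}{k^2}.
\]

If equality holds, then $j=k\ge2$ and $\sum_ih(J_i)=h(J)$. Let $t$ be the first cut point. By \eqref{subadd}, $H(a,b)=0$ for all $a<t<b$ in $J$, so $f^{-2/3}$ is affine on $J$. Conversely, if $f^{-2/3}$ is affine on $J$, then $h$ is additive and continuous. Cutting $J$ into $k$ intervals with $h(J_i)=h(J)/k$ and using their means gives $D_k(z)\le\sigma^2/k^2$.

Finally let $\alpha>2/3$, and take $f(t)$ proportional to $t^{-1/\alpha}$ on $J=(1,2)$. Then $f^{-\alpha}$ is convex, while $f^{-2/3}$ is strictly concave on $J$. So $H<0$ and $h$ is strictly superadditive. From the left, cut off intervals with $h=h(J)/k$ for as long as the remainder has $h>h(J)/k$. After $i\ge1$ cuts the remainder has $h<(1-i/k)h(J)$. We therefore end with at most $k$ intervals, each with $h\le h(J)/k$, and if there are $k$ of them the last inequality is strict. Thus $D_k(z)<\sigma^2/k^2$.

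\subsection*{Parts (b) and (c)}
Let $|S|\le k$. The nonnegative function $d(\cdot,S)$ consists of at most $2k$ affine pieces of slope $\pm1$. Its square integrates to at least $\ell^3/3$ over a subinterval of length $\ell$ of one piece. So if an interval $I$ is covered by $N$ pieces, then
\begin{equation}\label{pieces}
\int_Id(t,S)^2\,dt\ge\frac{|I|^3}{3N^2}.
\end{equation}

In case (b), put the center of symmetry at $0$. Then $f$ is a mixture of uniform densities on intervals $I=[-L,L]$. With $N=2k$, the right side of \eqref{pieces} equals $k^{-2}\int_It^2\,dt$. Mixing proves (b).

In case (c), put a mode at $0$. By Khinchine's representation, $f$ is a mixture of uniform densities on intervals with an endpoint at $0$. Let $t_0$ be the point of $[\min S,\max S]$ nearest to $0$. An interval $I$ with an endpoint at $t_0$ is covered without one of the two unbounded pieces, so \eqref{pieces} gives
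\begin{equation}\label{uni}
\int_Id(t,S)^2\,dt\ge\frac1{(2k-1)^2}\int_I(t-t_0)^2\,dt .
\end{equation}
The same holds for an interval with an endpoint at $0$. Indeed, if $t_0>0$, then $t_0=\min S$. To the left of $t_0$ we have $d(t,S)=|t-t_0|$, and any part of the interval to the right of $t_0$ has an endpoint at $t_0$. The case $t_0<0$ is symmetric. Mixing \eqref{uni} gives $(2k-1)^2\,\E\,d(z,S)^2\ge\E(z-t_0)^2\ge\sigma^2$.

For sharpness, let $z$ be uniform on $[0,\epsilon]$ with probability $1-\epsilon$ and uniform on $[0,1]$ otherwise. Then $\sigma^2=\epsilon/3+O(\epsilon^2)$. The set $S=\{2j/(2k-1):0\le j<k\}$ has error $\epsilon/\{3(2k-1)^2\}+O(\epsilon^2)$. Let $\epsilon\to0$.
\hfill$\square$

\section{Proofs of Propositions~\ref{feasible} and~\ref{main}}\label{ap:2}

In each family, every linear combination $z$ of $x$ and $y$ satisfies
\begin{equation}\label{alldir}
K^{-2}\sigma_z^2\le D_k(z)\le V_w(z)\le\sigma_z^2 .
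\end{equation}
For (N) the first inequality is the definition of $\delta_k$, and for (S) and (U) it is Proposition~\ref{quant}. For (C) we use the theorem of \citet{Borell} and \citet{BL}: if $0<\alpha<1$ and a density $f$ on $\mathbb R^2$ has $f^{-\alpha}$ convex, then each one-dimensional marginal density $g$ has $g^{-\alpha/(1-\alpha)}$ convex. With $\alpha=2/5$ this is the hypothesis of Proposition~\ref{quant}(a).

Let $\Sigma$ and $M$ be the covariance matrices of $(x,y)$ and $(\hat x,\hat y)$. Then \eqref{alldir} gives $0\preceq M\preceq\theta\Sigma$. After scaling $x$ and $y$ to unit variance, $M$ has diagonal entries $R^2_{wx},R^2_{wy}$ and off-diagonal entry $R_{wx}R_{wy}\rho_{\hat x\hat y}$. So $M\preceq\theta\Sigma$ is equivalent to \eqref{constraint}.

Center $x$ and $y$, and write
\begin{equation}\label{white}
x=\sigma_x\xi,\qquad y=\beta_xx+s\sigma_x\eta .
\end{equation}
Then $\xi$ and $\eta$ are uncorrelated with unit variance. Let $W$ be their residual covariance matrix, with first row $(a,c)=(V_w(\xi),C_w(\xi,\eta))$. By \eqref{slope}, $\beta_{x|w}-\beta_x=sc/a$. By \eqref{alldir}, the eigenvalues of $W$ lie in $[\kappa,1]$ with $\kappa=K^{-2}$. As in the usual proof of Kantorovich's inequality, $(W-\kappa I)(I-W)\succeq0$. The first diagonal entry of this product gives $c^2\le(a-\kappa)(1-a)$. Therefore
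\[
\frac{c^2}{a^2}\le\Big(1-\frac\kappa a\Big)\Big(\frac1a-1\Big)\le\frac{(1-\kappa)^2}{4\kappa}=\frac14\Big(K-\frac1K\Big)^2,
\]
where we maximized a quadratic in $1/a$. This is \eqref{interval}.

For the converse, let $z_1,z_2$ be independent with mean zero and variance one, and let $w$ be a function of $z_1$ with $V_w(z_1)=K^{-2}$. In case (N), take both variables normal and $w$ optimal. In cases (C) and (S), take both uniform and let $w$ cut the range of $z_1$ into $k$ equal intervals. Every invertible linear image of $(z_1,z_2)$ lies in the family. Define $(x,y)$ by \eqref{white} with
\begin{equation}\label{extremal}
\xi=\frac{Kz_1+z_2}{\sqrt{K^2+1}},\qquad\eta=\pm\frac{Kz_2-z_1}{\sqrt{K^2+1}} .
\end{equation}
Then $a=2/(K^2+1)$ and $c=\pm(K-1/K)/(K^2+1)$, so both endpoints of \eqref{interval} occur.

Now keep the label $w$ with probability $\lambda$, and otherwise replace it by an independent label with the same distribution. This multiplies the centered group means by $\lambda$ and so multiplies $M$ by $\lambda^2$. As $\lambda$ falls from $1$ to $0$, the slope moves continuously to $\beta_x$. Hence all intermediate slopes occur.

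In case (U), take $z_2$ uniform and let $z_1$ be the standardized example from the end of Appendix~\ref{ap:1}. The convolution of a log-concave density with a unimodal density is unimodal \citep{Ibr}, so invertible linear images of $(z_1,z_2)$ lie in (U). The construction applies with $K$ replaced by $D_k(z_1)^{-1/2}$, which is arbitrarily close to $2k-1$.

Next suppose that upper bounds on $R^2_{wx}$ and $R^2_{wy}$ are given. A tuple satisfying them and \eqref{constraint} defines a matrix with $0\preceq M\preceq\theta\Sigma$. Lower $M_{22}$ until $\det M=0$. This preserves all the constraints and the value of \eqref{slope}. The resulting matrix has the form $\lambda^2\theta\,qq^t$ with $q^t\Sigma^{-1}q=1$ and $0\le\lambda\le1$. Choose a matrix $B$ with first column $q$ and $BB^t=\Sigma$. Then $(x,y)^t=B(z_1,z_2)^t$, with the randomized label above, realizes it. This completes the proof of Proposition~\ref{feasible}.

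Log-concave densities lie in (C), which gives \eqref{mainbound}. With uniform $z_1,z_2$ and $K=k$, the example \eqref{extremal} is uniform on a parallelogram. Put $z_1'=k(z_1-\hat z_1)$. Given $w$, the variables $z_1'$ and $z_2$ are independent and identically distributed, and $\xi$ is an invertible affine function of $z_1'+z_2$. By symmetry both variables have conditional mean $(z_1'+z_2)/2$ given $(\xi,w)$. Thus
\[
\E[kz_2-z_1\mid\xi,w]=\tfrac12\big(k-\tfrac1k\big)(z_1'+z_2)-\hat z_1 .
\]
So $\E[\eta\mid\xi,w]$ is $\pm\frac12(k-\frac1k)\xi$ plus a function of $w$, and $\E[\varepsilon\mid x,w]=0$. Finally, the interval \eqref{interval} contains zero exactly when
\[
\frac{|\rho_{xy}|}{\sqrt{1-\rho_{xy}^2}}\le\frac{K^2-1}{2K},
\]
that is, when $|\rho_{xy}|\le(K^2-1)/(K^2+1)$. This proves Proposition~\ref{main}.
\hfill$\square$

\section{Proof of Proposition~\ref{asymp}}\label{ap:3}

We use Zador's theorem \citep[Theorem 6.2]{GL}: if $g\ge0$ and $\int(1+|t|^r)g(t)\,dt<\infty$ for some $r>2$, then
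\[
\lim_{k\to\infty}k^2\min_{|S|\le k}\int d(t,S)^2g(t)\,dt=\frac1{12}\Big(\int g^{1/3}\Big)^3<\infty .
\]
Let $A$ and $A_R$ be this limit for $f$ and for the restriction of $f$ to $[-R,R]$. Then $A_R\uparrow A>0$. Write $\|\cdot\|$ for the $L^2$ norm, and put $\tau=\|y-\E[y\mid x]\|$. We must show that both limits in the proposition equal $\tau/(2\sqrt A)$.

We may assume that $y$ has finitely many values. To see this, let $y'$ be a finite-valued function of $y$ with $\|y-y'\|$ small. Groupings of $(x,y)$ and of $(x,y')$ produce the same joint distributions of $(x,y',w)$. Replacing $y$ by $y'$ changes $\tau$ by at most $\|y-y'\|$. By the Cauchy--Schwarz inequality it changes each $\beta_{x|w}/k$ by at most $\|y-y'\|/\sqrt{k^2D_k(x)}$, and the denominator tends to $\sqrt A$.

Fix $t\in\mathbb R$ and put $z_k=x-ty/k$. Given each value of $y$, the variable $x$ has a density. Translation is continuous in $L^1$, so $(z_k,y)\to(x,y)$ in total variation. We claim that
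\begin{equation}\label{stable}
k^2D_k(z_k)\to A .
\end{equation}
Fix $R>1$ and $0<\epsilon<1$. Let $\Gamma_k$ be a grid of $\lceil\epsilon k\rceil$ points that comes within $R/(\epsilon k)$ of every point of $[-R,R]$. If $S\supset\Gamma_k$, then $k\,d(\cdot,S)\le R/\epsilon$ on $[-R,R]$. So, uniformly over such $S$,
\begin{equation}\label{tv}
k^2\,\E\big[d(z_k,S)^2;|z_k|\le R\big]=k^2\,\E\big[d(x,S)^2;|x|\le R\big]+o(1).
\end{equation}
Adjoining $\Gamma_k$ to an optimal set for $z_k$ gives $\liminf k^2D_k(z_k)\ge A_R/(1+\epsilon)^2$.

For the other direction, let $S_k$ be the union of $\Gamma_k$ and an optimal set of $k-\lceil\epsilon k\rceil$ points for $x$. With $A'=A/(1-\epsilon)^2$ we have $\limsup k^2\,\E\,d(x,S_k)^2\le A'$. By Zador's theorem the event $|x|\le R-1$ contributes at least $A_{R-1}-o(1)$ to this quantity, so its complement contributes at most $A'-A_{R-1}+o(1)$. Let $T=\max|ty|$. Then $k\,d(z_k,S_k)\le k\,d(x,S_k)+T$, and for $k\ge T$ the event $|z_k|>R$ implies $|x|>R-1$. Together with \eqref{tv} this yields
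\[
\limsup k^2D_k(z_k)\le A'+2(A'-A_{R-1})+2T^2\,\mathbb P(|x|>R-1).
\]
Letting $\epsilon\to0$ and $R\to\infty$ proves \eqref{stable}.

Now let $w_k$ be any sequence of $k$-groupings, and put
\[
a_k=V_{w_k}(kx),\qquad c_k=C_{w_k}(kx,y),\qquad v_k=V_{w_k}(y).
\]
Then $\beta_{x|w_k}/k=c_k/a_k$, with $c_k^2\le a_kv_k$ and $v_k\le\sigma_y^2$. Along a subsequence with $a_k\to\infty$ the ratio tends to zero. It remains to consider subsequences along which $(a_k,c_k,v_k)$ has a finite limit $(a,c,v)$. By \eqref{stable},
\begin{equation}\label{quad}
a-2tc+t^2v\ge A\qquad\textrm{for all }t\in\mathbb R .
\end{equation}
Hence $a\ge A$ and $c^2\le v(a-A)$. For a Lipschitz function $\phi$ we have
\[
\sqrt{v_k}\le\|y-\phi(\hat x)\|\le\|y-\phi(x)\|+\mathrm{Lip}(\phi)\sqrt{a_k}/k .
\]
Lipschitz functions are dense in $L^2$ of the distribution of $x$, so $v\le\tau^2$. Therefore
\[
\frac{|c|}a\le\frac{\tau\sqrt{a-A}}a\le\frac\tau{2\sqrt A}.
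\]
This is the required upper bound, and it finishes the proof if $\tau=0$.

If $\tau>0$, take $t=\pm\sqrt A/\tau$ and let $w_k$ be the nearest-point grouping of $z_k$ for an optimal set. By \eqref{stable}, $V_{w_k}(kx-ty)\to A$, so $a_k$ is bounded. For any subsequential limit, the quadratic in \eqref{quad} takes its minimum value $A$ at this $t$. Hence $c=tv$ and $a=A+t^2v$. Since $w_k$ is a function of $z_k$,
\[
v_k\ge\inf_{|\phi|\le\max|y|}\E\big(y-\phi(z_k)\big)^2\to\tau^2 ,
\]
where the infimum is over measurable $\phi$ and the limit follows from convergence in total variation. So $v=\tau^2$, $a=2A$, and $c/a=\pm\tau/(2\sqrt A)$.
\hfill$\square$

\section{Proof of Proposition~\ref{exact}}\label{ap:4}

The idea is to split each conditional mean between its two neighboring intercepts. This splitting is familiar from dual quantization \citep{PW}. Put $r=y-bx$, so that $\E[r\mid x]=\mu$. Given $x$, the top fraction $p$ of the values of $r$ has mean
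\begin{equation}\label{top}
r_+=\mu+(1-p)G_x(p).
\end{equation}

Suppose that $w$ is exact with slope $b$. Then $\gamma_w=\E[r\mid x,w]$ and $\E[\gamma_w\mid x]=\mu$, so $\mu$ lies between the extreme intercepts. We show that every bounded interval $(\gamma,\gamma')$ containing no intercept is bridgeable. Condition on a value of $x$ with $\gamma<\mu<\gamma'$, and put
\[
p=\frac{\mu-\gamma}{\gamma'-\gamma},\qquad q=Q_x(1-p)-bx,\qquad\phi(t)=\max(t-q,0).
\]
Outside $(\gamma,\gamma')$ the convex function $\phi$ lies above the line through its values at $\gamma$ and $\gamma'$. With Jensen's inequality this gives
\begin{align*}
p(r_+-q)=\E[\phi(r)\mid x]&\ge\E[\phi(\gamma_w)\mid x]\\
&\ge(1-p)\phi(\gamma)+p\,\phi(\gamma')\ge p(\gamma'-q).
\end{align*}
So $r_+\ge\gamma'=\mu+(1-p)(\gamma'-\gamma)$, which by \eqref{top} is \eqref{bridge}.

Conversely, let $\gamma_1\le\dots\le\gamma_k$ be as in the statement. Represent $y$ as $Q_x(U)$, with $U$ uniform on $(0,1)$ and independent of $x$. If $\mu$ equals some $\gamma_j$, let $w$ be the least such $j$. If $\gamma_j<\mu<\gamma_{j+1}$, put
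\[
p=\frac{\mu-\gamma_j}{\gamma_{j+1}-\gamma_j},\qquad\lambda=\frac{\gamma_{j+1}-\gamma_j}{G_x(p)}\in(0,1].
\]
Set $w=j+1$ with probability $(1-\lambda)p+\lambda\mathbf 1\{U>1-p\}$, and $w=j$ otherwise. Given $x$, the upper label has probability $p$, and by \eqref{top} the mean of $r$ on it is $(1-\lambda)\mu+\lambda r_+=\gamma_{j+1}$. The mean on the lower label is then $\gamma_j$. So $w$ is exact with slope $b$.

Now assume the linear model with independent errors. The slope $\beta_x$ is realized by a single group. If $b\ne\beta_x$, the support of $\mu$ is an interval of length $|b-\beta_x|L$. If an exact $k$-grouping exists, this interval lies between the extreme intercepts, and the intercepts cut it into at most $k-1$ open intervals. We showed above that each is bridgeable. Since $G$ is continuous and each lies in the support of $\mu$, each has length at most $\Delta$. This gives \eqref{exactinterval}. Conversely, under \eqref{exactinterval} we may space $k$ intercepts equally from one end of the support of $\mu$ to the other.

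For normal errors, let $\psi=\varphi/(1-\Phi)$ be the standard normal hazard function and let $q=\Phi^{-1}(1-p)$. Then $G(p)=\sigma_e\{\psi(q)+\psi(-q)\}$. The function $\psi$ is convex \citep{Samp}, so $\Delta=2\psi(0)\sigma_e=\sqrt{8/\pi}\,\sigma_e$.
\hfill$\square$

\end{document}
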